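# COARSE CORRELATED EQUILIBRIA OF QUASICONCAVE GAMES CANNOT BE LEARNED WITH POLYNOMIALLY MANY QUERIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider two-player games on compact convex subsets of the unit ball of $\mathbb R^d$. The payoffs lie in $[0,1]$, are quasiconcave in the player's own strategy, and have Lipschitz constant polynomial in $d$. We prove that finding a $\frac16$-coarse correlated equilibrium requires $\exp(d^c)$ queries, for an absolute constant $c>0$. This holds for randomized algorithms that see derivatives and exact best responses to pure strategies, and for strictly log-concave payoffs. Thus no dynamics using polynomially many such queries can make both players' regrets small in all these games. If the game is within $\delta$ of constant sum, a pure $4\delta$-Nash equilibrium takes $\mathrm{poly}(d,1/\delta)$ queries, while a $\frac\delta6$-coarse correlated equilibrium may still take $\exp(d^c)$.

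2020 *Mathematics Subject Classification*. Primary 91A26, 91A68; Secondary 26B25, 68Q17.

*Key words and phrases*. Best response, quasiconcave, regret, coarse correlated equilibrium, query complexity.

## 1. INTRODUCTION

Barron, Goebel, and Jensen [2] asked how far the convergence of the best response dynamics
$$\dot\xi+\xi\in BR_1(\eta),\qquad \dot\eta+\eta\in BR_2(\xi)$$
extends beyond the concave-convex zero sum games of Hofbauer and Sorin [14]. They examined two directions. For a quasiconcave-quasiconvex payoff $U$, they let the players respond according to regularized envelopes $U^-\le U\le U^+$. Assuming convex best response sets, they used the Lyapunov function
$$V(x,y)=\max_{x'}U^-(x',y)-\min_{y'}U^+(x,y')$$
to show that trajectories cluster at saddle points. For nonzero sum games, they gave an example in which the dynamics cycle.

Such cycling is now well documented [9, 10], and finding a Nash equilibrium is known to be hard [13, 18]. In concave games, however, a weaker guarantee survives. Online gradient ascent makes each player's average regret small in polynomially many steps [19]. The empirical distribution of play is then an approximate coarse correlated equilibrium [16]: nobody gains much by switching to a fixed strategy.

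We ask whether this guarantee survives when both extensions considered in [2] are made at once, so that the game is quasiconcave and nonzero sum. There is reason to expect that it does. These games have pure Nash equilibria [7], and an approximate best response can be found as quickly as in the Lipschitz concave case [17].

Our main result, Theorem 2.7, is that it does not. We construct random two-player games in the unit ball of $\mathbb R^d$, with payoffs in $[0,1]$ that are $d^{O(1)}$-Lipschitz and strictly log-concave in the player's own strategy. An algorithm making $\exp(d^c)$ queries finds a $\frac16$-coarse correlated equilibrium with probability at most $\exp(-d^c)$. A query may ask for all local information about both payoffs at a point, or for the best responses to a mixture of up to $d^c$ pure strategies. The algorithm controls both players, has unlimited memory and computing power, and may output a distribution with arbitrary support. The payoffs have the form $U^-$ and $1-U^+$ with $U^-\le U^+$, and what we show is that $V$ stays above $\frac13$ at the mixed strategies the algorithm produces.

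The closest lower bounds known to us concern stronger solution concepts or payoffs without quasiconcavity. Anagnostides et al. [1] prove that correlated equilibria with polynomial support and inverse polynomial accuracy are hard to find in concave games, where coarse ones are easy. Hart and Nisan [11] treat many-player finite games, when the algorithm is deterministic or the equilibrium is exact. Hazan and Koren [12] prove lower bounds in the presence of optimization oracles, for unstructured action sets and general Lipschitz losses. For general nonconcave payoffs even one player's problem is intractable. This has led to weaker or local notions, some tractable [5] and some not [4]. In our games each player's problem against a pure strategy is a convex program.

The game is a form of hide and seek. Player 2 places mass on coordinates, and a map $\lambda$ turns her choice $y$ into a probability vector on the occupied coordinates. Player 1 wants $x\cdot\lambda(y)$ to be large while $x$ stays near a convex body $K$. The body is a ball with a few long random spikes, a device familiar from lower bounds for computing the diameter [15]. A point of the ball has few large coordinates, so player 2 escapes it by hiding at random. The tip of a spike succeeds about half the time, provided $\lambda(y)$ is concentrated on few coordinates. So both players have good deviations until the algorithm finds a spike, or a point where $\lambda$ is spread out.

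Points of the second kind exist for topological reasons, and the main difficulty is to hide them while keeping the Lipschitz constant polynomial. We do this by composing logarithmically many reweightings, each driven by a map whose approximate fixed points are hard to find. Such maps are due to Hirsch, Papadimitriou, and Vavasis [13] and, in the Euclidean form needed here, to Rubinstein [18]. Our reweighting lemma is related to the hardness of approximate Sperner problems proved by Gao, Roghani, Rubinstein, and Saberi [8], whose recursive construction uses a mesh exponentially small in the dimension.

Section 3 gives examples that delimit the result. In the last section we show that, for games near constant sum, the distance from constant sum is the worst-case accuracy attainable with polynomially many queries, up to a factor of $24$. We also show that for $1$-Lipschitz quasiconcave games of unrestricted dimension, the randomized query complexity of an $\varepsilon$-coarse correlated equilibrium is $\exp(\varepsilon^{-\Theta(1)})$.

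## 2. NO FAST CONVERGENCE TO A COARSE CORRELATED EQUILIBRIUM

We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. A game in the class $\mathcal G(d,L)$ consists of nonempty compact convex subsets $X,Y$ of the unit ball of $\mathbb R^d$ and payoffs
$$u_1:\mathbb R^d\times Y\to[0,1],\qquad u_2:X\times\mathbb R^d\to[0,1].$$
Both payoffs are $L$-Lipschitz on $X\times Y$, and the functions $u_1(\cdot,y)$ and $u_2(x,\cdot)$ are quasiconcave and $L$-Lipschitz on $\mathbb R^d$. Both players maximize, and payoffs are extended to mixed strategies by integration.

A probability measure $\pi$ on $X\times Y$ with marginals $\mu,\nu$ is an *$\varepsilon$-coarse correlated equilibrium*, or $\varepsilon$-CCE, if
$$\max_{x\in X}u_1(x,\nu)\le\int u_1\,d\pi+\varepsilon,\qquad \max_{y\in Y}u_2(\mu,y)\le\int u_2\,d\pi+\varepsilon .$$
Every pure or mixed $\varepsilon$-Nash equilibrium is an $\varepsilon$-CCE. Put
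$$V(\mu,\nu)=\max_{x\in X}u_1(x,\nu)+\max_{y\in Y}u_2(\mu,y)-1 .$$
This is the function of the introduction with $U^-=u_1$ and $U^+=1-u_2$. Adding the two inequalities gives

$$\text{if } u_1+u_2\le1,\text{ then the marginals of an }\varepsilon\text{-CCE satisfy } V(\mu,\nu)\le2\varepsilon. \tag{2.1}$$

**Definition 2.1.** A *local query* to a function names a point and returns the germ of the function there. In particular it reveals the value and all derivatives that exist. A local query to a game names $(x,y)\in X\times Y$ and returns the germs of both payoffs. A *response query* names a finitely supported mixed strategy of one player and returns the set of best responses of the other.

Algorithms are adaptive and randomized. They know $X$, $Y$, and the distribution from which the game is drawn, and only their queries are counted.

Throughout this section $r$ is a sufficiently large integer. On $\mathbb R^r$ we use the normalized inner product $\langle z,z'\rangle=\frac1r\sum_b z_bz'_b$ and its norm $\|\cdot\|$.

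The first lemma is a version of the construction in [13, 18]. We include a proof because we need local queries and an exponentially small success probability.

**Lemma 2.2.** *There are absolute constants $a,c_0\in(0,1)$ and $A\ge1$, and a random map $F:[-1,1]^r\to[-1,1]^r$ that is $A$-Lipschitz for $\|\cdot\|$, with the following property. An algorithm making at most $e^{c_0r}$ local queries to $F$ names a point with $\|z-F(z)\|<a$ with probability at most $e^{-c_0r}$.*

*Proof.* We move the fixed point of the zero map to the far end of a long random curve.

*The curve.* Let $\ell\ge3$. Call $w_1,\dots,w_\ell\in\{\pm1\}^r$ *regular* if $|\langle w_i,w_j\rangle|\le\frac1{10}$ for $i\ne j$. For a regular sequence, every combination with at most six nonzero coefficients satisfies
$$\Big\|\sum_j\alpha_jw_j\Big\|^2\ge\frac12\sum_j\alpha_j^2 . \tag{2.2}$$
Set $w_i=iw_1$ for $i\le0$. For $\tau=i+\theta$, with an integer $i\le\ell-1$ and $\theta\in[0,1]$, let
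$$\gamma(\tau)=\tfrac12(1-\theta)^2w_{i-1}+(\tfrac12+\theta-\theta^2)w_i+\tfrac12\theta^2w_{i+1}.$$
This is a $C^1$ curve on $(-\infty,\ell]$, with
$$\gamma'(\tau)=(1-\theta)(w_i-w_{i-1})+\theta(w_{i+1}-w_i).$$
The coordinates of $\gamma'$ are at most $2$ in absolute value, and $\gamma'$ is $4$-Lipschitz. For $\tau\le1$ we have $\gamma(\tau)=(\tau-\frac12)w_1$. These formulas write $\gamma(\tau)=\sum_{j\ge1}\alpha_j(\tau)w_j$ with at most three nonzero coefficients. We claim that
$$\|\gamma(\tau')-\gamma(\tau)\|\ge\tfrac1{11}\min\{1,|\tau'-\tau|\},\qquad\text{and hence}\quad\|\gamma'\|\ge\tfrac1{11}, \tag{2.3}$$
$$\|\varphi\gamma'(\tau)+\psi\gamma(\tau)\|\ge\tfrac1{110}\qquad\text{if }\tau\ge1,\ \ \varphi,\psi\ge0,\ \ \max\{\varphi,\psi\}=1. \tag{2.4}$$

For (2.3), let $\tau<\tau'$ and $i=\max\{1,\lfloor\tau\rfloor\}$. The function $\sum_j\min\{(j-i+1)_+,3\}\,\alpha_j(\cdot)$ is nondecreasing to the right of $\tau$ and has slope one up to $\min\{\tau+1,\ell\}$. By the Cauchy–Schwarz inequality,
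$$3\sqrt6\,|\alpha(\tau')-\alpha(\tau)|\ge\min\{1,\tau'-\tau\},$$
and (2.2) gives (2.3).

For (2.4), note that $\sum_j\alpha_j(\tau)$ is nondecreasing and at least $\frac12$ for $\tau\ge1$. The coefficients of $\varphi\gamma'+\psi\gamma$, of which at most three are nonzero, therefore sum to at least $\psi/2$. By (2.2) the norm is at least $\psi/5$. This suffices if $\psi\ge\frac1{22}$. Otherwise $\varphi=1$, and the norm is at least $\frac1{11}-\psi\ge\frac1{22}$.

*The tube.* Put $h=10^{-6}$. For $z\in\mathbb R^r$ let $\rho(z)$ be the distance to the curve, let $\gamma(\tau)$ be a nearest point, and let $\xi=z-\gamma(\tau)$. If $\tau<\ell$, then $\xi\perp\gamma'(\tau)$.

Suppose $\rho(z)\le4h$, $\tau\le\ell-1$, and $\|z'-z\|\le h$. Let $\tau',\xi'$ correspond to any point of the curve nearest to $z'$. Then $\|\xi'\|\le5h$, and (2.3) gives $\Delta:=|\tau'-\tau|\le121h$. In particular $\tau'<\ell$, so
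$$\langle z'-z,\gamma'(\tau)\rangle=\langle\gamma(\tau')-\gamma(\tau),\gamma'(\tau)\rangle+\langle\xi',\gamma'(\tau)-\gamma'(\tau')\rangle .$$
It follows that
$$2\|z'-z\|\ge\frac{\Delta}{121}-4\Delta^2-20h\Delta\ge\frac{\Delta}{200}. \tag{2.5}$$
Taking $z'=z$ shows that the nearest point to such a $z$ is unique.

*The map.* Let $\varphi$ and $\psi$ be the piecewise linear functions with the following values, constant for $\rho\ge4h$.

| $\rho$ | $0$ | $h$ | $2h$ | $3h$ | $4h$ |
|---|---|---|---|---|---|
| $\varphi$ | $-1$ | $-1$ | $1$ | $1$ | $0$ |
| $\psi$ | $0$ | $0$ | $0$ | $1$ | $1$ |

Let $\chi$ equal $1$ on $[0,\ell-2]$, vanish outside $(-1,\ell-1)$, and interpolate linearly on the two remaining intervals. Define
$$H_\ell(z)=\chi(\tau)\big[(1-\psi(\rho))\gamma(\tau)-\varphi(\rho)\gamma'(\tau)\big].$$
The expression vanishes unless $\rho<4h$ and $-1<\tau<\ell-1$, so it does not depend on the choice of nearest point. Its values lie in $[-4,4]^r$. By (2.5) it is Lipschitz with an absolute constant on pairs at distance at most $h$, and hence on all pairs.

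We claim that
$$\|z-H_\ell(z)\|\ge h\qquad\text{unless }\rho<4h\text{ and }\tau>\ell-2. \tag{2.6}$$
If $\rho\ge4h$, then $H_\ell(z)=0$, and $\|z\|\ge\rho$ because the curve passes through $0$. Now let $\rho<4h$ and $\tau\le\ell-2$. Then
$$z-H_\ell(z)=\xi+(1-\chi)\gamma+\chi(\varphi\gamma'+\psi\gamma).$$
If $\tau\le1$, the terms after $\xi$ are multiples of $w_1$, which is orthogonal to $\xi$. This settles the case $\rho\ge h$. When $\rho<h$, the coefficient of $w_1$ is $(1-\chi)(\tau-\frac12)-\chi\le-\frac12$.

If $\tau\ge1$, then $\chi=1$. For $\rho\le h$ the vector is $\xi-\gamma'$, of norm at least $\frac1{11}$. For $h\le\rho\le2h$ it is $\xi+\varphi\gamma'$, of norm at least $h$. For $2h\le\rho<4h$ its norm is at least $\frac1{110}-4h$, by (2.4). This proves (2.6).

*The queries.* Let $c_0=\frac1{2000}$, $q=\lfloor e^{c_0r}\rfloor$, and $M=3q$. Draw $w_1,\dots,w_M$ independently and uniformly from $\{\pm1\}^r$. Build $H_\ell$ from the first $\ell$ vectors, setting $H_\ell=0$ if they are not regular.

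Suppose the whole sequence is regular, $1\le k\le M-2$, and $\langle z,w_j\rangle<\frac14$ for all $j\ge k$. Since $\langle\gamma(i+\theta),w_i\rangle\ge0.45$ for $i\ge1$, the point $z$ is at distance at least $\frac15$ from $\gamma([k,M])$. Hence $H_M=H_{k+2}$ near $z$, and $\|z-H_M(z)\|\ge h$ by (2.6).

Given an algorithm that queries points $z_1,\dots,z_q\in[-4,4]^r$, answer its $i$th query with the germ of $H_{3i}$. In this run $z_i$ is independent of $w_j$ for $j\ge3i-2$. By Hoeffding's inequality, outside an event of probability at most
$$M^2e^{-r/200}+qMe^{-r/512}\le e^{-c_0r},$$
the sequence is regular and $\langle z_i,w_j\rangle<\frac14$ whenever $j\ge3i-2$. In that case the run coincides with the run against $H_M$, and every query has displacement at least $h$. Take $F(z)=\frac14H_M(4z)$ and $a=h/4$. $\square$

We now construct the strategy set of player 2 and the map $\lambda$. Put
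$$\beta=\frac{a^2}{128},\qquad t=\Big\lceil\frac8\beta\log r\Big\rceil,\qquad \Omega=\{\pm1\}^t,\qquad n=2^t .$$
Then $r^4\le n\le r^{O(1)}$. Let $Y\subset\mathbb R^{rn}$ be the set of $r$-tuples $y=(y_b)_{b\le r}$ of probability vectors on $\Omega$. We also write $y_j$ for the coordinate with index $j=(b,\omega)$.

For $1\le k\le t$ define $S_k:Y\to Y$ as follows. Given $p\in Y$, let
$$m_b=\sum_\omega p_b(\omega)\,\omega_k,\qquad z_b=\max\{-1,\min\{1,m_b/\beta\}\},\qquad v=\tfrac14\big(z-F(z)\big).$$
Then $|v_b|\le\frac12$, and we set
$$(S_kp)_b(\omega)=p_b(\omega)\,\frac{1+v_b\omega_k}{1+v_bm_b}. \tag{2.7}$$
Finally, let
$$\lambda(y)=\frac1r\,S_t\circ\dots\circ S_1(y),\qquad \kappa=\frac r{\sqrt n}.$$
Thus $\lambda(y)$ is a probability vector in $\mathbb R^{rn}$. Call $y$ *good* if $|\lambda(y)|\ge\kappa$.

**Lemma 2.3.** *The random map $\lambda$ has the following properties.*

(1) *$\lambda_j(y)\le n\,y_j$ for all $y$ and $j$.*

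(2) *$\lambda$ is $r^{O(1)}$-Lipschitz.*

(3) *An algorithm making at most $e^{c_0r/2}$ local queries to $\lambda$ names a point that is not good with probability at most $e^{-c_0r}$.*

*Proof.* If $|m_b|\ge\beta$, then $z_b=\operatorname{sign}m_b$. Since $|F_b(z)|\le1$, we get $v_bm_b\ge0$. Otherwise $|v_bm_b|\le\beta/2$. In both cases
$$1+v_bm_b\ge1-\beta/2\ge e^{-\beta}\ge\tfrac34. \tag{2.8}$$
The ratio in (2.7) is therefore at most $2$, which gives (1).

For (2), use the norm $\|p\|_*=(\frac1r\sum_b|p_b|_1^2)^{1/2}$, where $|\cdot|_1$ is the $\ell^1$ norm. For $p,p'\in Y$ we have
$$\|m-m'\|\le\|p-p'\|_*,\qquad \|v-v'\|\le\frac{1+A}{4\beta}\,\|p-p'\|_* .$$
The ratio in (2.7) is a Lipschitz function of $(v_b,m_b)\in[-\frac12,\frac12]\times[-1,1]$. Hence, for an absolute constant $C_1$,
$$|(S_kp)_b-(S_kp')_b|_1\le2|p_b-p'_b|_1+C_1\big(|v_b-v'_b|+|m_b-m'_b|\big).$$
So each $S_k$ is Lipschitz for $\|\cdot\|_*$ with an absolute constant. There are $t=O(\log r)$ of these maps, and $\|\cdot\|_*$ agrees with $|\cdot|$ up to factors $r^{O(1)}$. This proves (2).

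For (3), the germ of $\lambda$ at $y$ is determined by $t$ successive local queries to $F$, at points $z^1,\dots,z^t$. By Lemma 2.2 it suffices to show that $y$ is good whenever $\|z^k-F(z^k)\|\ge a$ for every $k$.

Let $m^k,v^k$ be the vectors used at stage $k$. Then $\|v^k\|^2\ge a^2/16=8\beta$ for every $k$, so some index $b$ satisfies $\sum_k(v_b^k)^2\ge8\beta t$. The corresponding block of $r\lambda(y)$ is the probability vector $p=y_bW/Z$, where
$$W(\omega)=\prod_k(1+v_b^k\omega_k),\qquad Z=\prod_k(1+v_b^km_b^k).$$
By (2.8), $Z\ge e^{-\beta t}$. The inequality $\frac12(\sqrt{1+v}+\sqrt{1-v})\le1-v^2/8$ gives
$$\sum_\omega\sqrt{W(\omega)}\le n\exp\Big(-\frac18\sum_k(v_b^k)^2\Big)\le ne^{-\beta t}.$$
Since $\sum_\omega p/W=1/Z$, Hölder's inequality yields
$$1=\sum_\omega(p^2)^{2/5}\Big(\frac pW\Big)^{1/5}\big(\sqrt W\big)^{2/5}\le\Big(\sum_\omega p^2\Big)^{2/5}Z^{-1/5}\big(ne^{-\beta t}\big)^{2/5}.$$
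Therefore $\sum_\omega p^2\ge e^{\beta t/2}/n\ge r^4/n$, and $|\lambda(y)|^2\ge r^2/n$. $\square$

*Remark 2.4.* The continuous map $r\lambda$ sends each face of $Y$ into itself, so it is onto, by a standard consequence of Brouwer's theorem. In particular $\lambda(y)$ is uniform for some $y$, and that point is not good. Such points cannot be removed. The lemma only makes them hard to find.

Next we define the game. Let $d\ge rn$, and regard $\mathbb R^{rn}$ as a coordinate subspace of $\mathbb R^d$. Put
$$\sigma=\frac{100}\kappa,\qquad R=\sigma\sqrt r,\qquad D=2\sigma\sqrt d .$$
Note that $R^2=10^4n/r$ and $2\le R\le D$. Let $B$ and $X$ be the closed balls about the origin of $\mathbb R^d$ with radii $R$ and $D$. Draw $s_1,\dots,s_r$ independently from $N(0,\sigma^2I_d)$, and independently of $F$. Set
$$K=\operatorname{conv}\big(B\cup\{s_1,\dots,s_r\}\big),\qquad \zeta(x)=\min\{1,(2-\operatorname{dist}(x,K))_+\}.$$
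Define
$$f_1(x,y)=5\big(3-x\cdot\lambda(y)\big)_+^2+5\operatorname{dist}(x,K)^2+\frac{|x|^2}{100D^2},$$
$$f_2(x,y)=5\Big(n\,\zeta(x)\sum_jy_j(x_j-1)_+\Big)^2+\frac{|y|^2}{100r},$$
$$u_i=\frac{e^{-f_i}}{1+e^{-5}},\qquad i=1,2. \tag{2.9}$$
Call this game $\Gamma$. Let $\Gamma_0$ be the game obtained by using $B$ in place of $K$.

**Lemma 2.5.** *Every realization of $\Gamma$ has the following properties.*

(1) *Each $f_i$ is continuously differentiable and strongly convex in the strategy of player $i$.*

(2) *After $X$ and $Y$ are shrunk by the factors $D$ and $\sqrt r$, the game belongs to $\mathcal G(d,d^C)$ for an absolute constant $C$.*

(3) *$u_1+u_2\le1$ on $X\times Y$.*

(4) *Let $(x,y)\in X\times Y$. If $x\in K$ and $x\cdot\lambda(y)\ge3$, then $u_1(x,y)\ge0.98$. If $\zeta(x)\sum_jy_j(x_j-1)_+=0$, then $u_2(x,y)\ge0.98$.*

*Proof.* The squared distance to a closed convex set is convex and $C^1$, and so is the squared positive part of an affine function. The function $f_2(x,\cdot)$ is a positive definite quadratic form. This gives (1), and with it the quasiconcavity required in (2).

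Each $f_i$ is displayed as $|\Phi_i|^2$ for a vector-valued map $\Phi_i$. By Lemma 2.3(2), $\Phi_i$ is $d^{O(1)}$-Lipschitz on $X\times Y$. It is also $d^{O(1)}$-Lipschitz on $\mathbb R^d$ in the strategy of player $i$. Since $\Phi\mapsto e^{-|\Phi|^2}$ is $1$-Lipschitz and $D\le d^{O(1)}$, we obtain (2).

For (3), suppose $f_1(x,y)<5$. Then $x\cdot\lambda(y)>2$ and $\zeta(x)=1$. By Lemma 2.3(1),
$$n\sum_jy_j(x_j-1)_+\ge\sum_j\lambda_j(y)(x_j-1)=x\cdot\lambda(y)-1>1,$$
so $f_2(x,y)\ge5$. Thus one of the two nonnegative numbers $f_1,f_2$ is always at least $5$.

Under either hypothesis of (4) the relevant $f_i$ is at most $0.01$, and $e^{-0.01}/(1+e^{-5})>0.98$. $\square$

Call $x\in\mathbb R^d$ *ordinary* if $|x|<R$ or $\max_is_i\cdot x<R|x|$. The next lemma says that ordinary points reveal nothing about the spikes and are easy to hide from.

**Lemma 2.6.** (1) *A fixed point $x$ fails to be ordinary with probability at most $re^{-r/2}$.*

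(2) *The games $\Gamma$ and $\Gamma_0$ give the same answer to a local query $(x,y)$ with $x$ ordinary. They also give the same answer to a response query supported on ordinary points of $X$, or on at most $\sqrt r$ good points of $Y$.*

(3) *If $x\in X$ is ordinary and $y$ is a uniformly random vertex of $Y$, then $u_2(x,y)\ge0.98$ with probability at least $0.99$.*

*Proof.* For $x\neq0$ the variable $s_i\cdot x/|x|$ has law $N(0,\sigma^2)$, and $R=\sigma\sqrt r$. The Gaussian tail bound gives (1).

Ordinary points form an open set, and on this set
$$\operatorname{dist}(x,K)=(|x|-R)_+=\operatorname{dist}(x,B). \tag{2.10}$$
Indeed, this is clear if $|x|<R$. Otherwise $B\subset K\subset\{x':x'\cdot x\le R|x|\}$. The first two assertions of (2) follow.

Now let $y^1,\dots,y^k$ be good, with $k\le\sqrt r$, and put
$$\hat x=\sum_{i=1}^k\frac{3\lambda(y^i)}{|\lambda(y^i)|^2}.$$
Then $|\hat x|\le3\sqrt r/\kappa<R$. The vectors $\lambda(y^i)$ are nonnegative, so $\hat x\cdot\lambda(y^i)\ge3$ for each $i$. Hence $f_1(\hat x,y^i)=|\hat x|^2/(100D^2)$ in both games, and $\hat x$ does strictly better against every $y^i$ than any point outside $B$. All best responses to a mixture of the $y^i$ therefore lie in $B$, where the two games agree.

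For (3), if $\zeta(x)=0$ we apply Lemma 2.5(4) directly. Otherwise (2.10) gives $|x|<R+2\le2R$, so at most $4R^2$ coordinates of $x$ exceed $1$. A random vertex has $y_j\neq0$ with probability $1/n$ for each index $j=(b,\omega)$. It therefore avoids all of those coordinates except with probability at most $4R^2/n=4\cdot10^4/r\le0.01$. Again Lemma 2.5(4) applies. $\square$

We can now bound what an algorithm achieves. Given a large $d$, take $r=\lfloor d^{c_1}\rfloor$, where the absolute constant $c_1>0$ is small enough that $rn\le d$. Put $c=c_1/3$, so that $d^c\le\sqrt r$. Consider an algorithm that makes at most $\exp(d^c)$ queries, with at most $d^c$ atoms in each response query, and then outputs mixed strategies $\mu,\nu$.

First run the algorithm on $\Gamma_0$. This run is determined by $F$ and the algorithm's random choices, so it is independent of $s_1,\dots,s_r$. Its queries name at most $Q=\sqrt r\,e^{\sqrt r}$ points in each of $X$ and $Y$. Consider four events.

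**(a)** *Every named point of $Y$ is good, and $\nu$ gives mass at least $0.99$ to good points.*

Each answer in $\Gamma_0$ is determined by the query and the germs of $\lambda$ at the named points of $Y$. The run is thus an algorithm making local queries to $\lambda$. Append one more query, at a point sampled from $\nu$. Lemma 2.3(3) shows that a named point fails to be good with probability at most $e^{-c_0r}$, and that $\mathbb E\,\nu(\text{not good})\le e^{-c_0r}$. By Markov's inequality, (a) fails with probability at most $101e^{-c_0r}$.

**(b)** *Every named point of $X$ is ordinary, and $\mu$ gives mass at least $0.99$ to ordinary points.*

Condition on the run. By Lemma 2.6(1), Fubini's theorem, and Markov's inequality, (b) fails with probability at most $(Q+100)re^{-r/2}$.

**(c)** *Every $s_i$ belongs to $X$.*

By Gaussian concentration, this fails with probability at most $re^{-d/2}$.

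**(d)** *For some $i$, the number $N_i=\nu\{y:s_i\cdot\lambda(y)\ge3\}$ is at least $0.4$.*

Condition on $F$ and on a run satisfying (a). For good $y$, the variable $s_i\cdot\lambda(y)$ is a centered Gaussian with standard deviation at least $\sigma\kappa=100$. It is at least $3$ with probability at least $0.48$. Thus $\mathbb EN_i\ge0.48\cdot0.99>0.47$. Since $N_i\le1$, we get $\mathbb P(N_i\ge0.4)\ge0.07$. The $N_i$ are conditionally independent, so (d) fails with conditional probability at most $0.93^r$.

All four events therefore hold outside a set of probability $e^{-\Omega(r)}\le\exp(-d^c)$. Suppose they hold. By (a), (b), and Lemma 2.6(2), the run on $\Gamma$ with the same random choices receives the same answers and outputs the same $\mu,\nu$. In $\Gamma$, events (c) and (d) and Lemma 2.5(4) give
$$\max_{x\in X}u_1(x,\nu)\ge0.98\cdot0.4 .$$
Averaging over the vertices of $Y$, event (b) and Lemma 2.6(3) give
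$$\max_{y\in Y}u_2(\mu,y)\ge0.98\cdot0.99^2 .$$
Hence $V(\mu,\nu)>0.35$. Together with Lemma 2.5 and (2.1), this proves our main result.

**Theorem 2.7.** *There are absolute constants $c,C>0$ such that, for every sufficiently large $d$, there is a random game in $\mathcal G(d,d^C)$, with fixed strategy sets, having the following properties.*

(1) *Each $\log u_i$ is continuously differentiable and strongly concave in the strategy of player $i$, and $u_1+u_2\le1$ on $X\times Y$.*

(2) *Suppose a randomized algorithm makes at most $\exp(d^c)$ queries, each a local query or a response query with at most $d^c$ atoms, and outputs mixed strategies $\mu,\nu$. Then $V(\mu,\nu)>\frac13$ with probability at least $1-\exp(-d^c)$.*

*In particular, an algorithm limited to these queries outputs a $\frac16$-coarse correlated equilibrium with probability at most $\exp(-d^c)$.*

For a sequence of plays $(x_k,y_k)$, $1\le k\le T$, the *regret* of player 1 is
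$$\max_{x\in X}\sum_{k=1}^T\big(u_1(x,y_k)-u_1(x_k,y_k)\big),$$
and similarly for player 2. If $u_1+u_2\le1$, the two regrets sum to at least $T\,V(\mu,\nu)$, where $\mu,\nu$ are the empirical distributions. This gives the dynamical form of the theorem.

**Corollary 2.8.** *Suppose learning dynamics, coupled or uncoupled, produce $T$ rounds of play in the random game of Theorem 2.7. If they use at most $\exp(d^c)$ queries in total, of the kinds allowed there, then with probability at least $1-\exp(-d^c)$ some player has regret greater than $T/6$.*

*Remark 2.9.* The constant $c$ is very small, and we have not tried to optimize it. The theorem concerns black-box access and does not assert PPAD-hardness for explicitly given payoffs. It also does not treat global operations, such as forming a convex envelope or responding to an arbitrary mixed strategy, as single queries. Dynamics that use such operations are charged for the queries needed to carry them out.

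## 3. EXAMPLES

**Example 1.** Consider the discretized best response dynamics
$$x_{k+1}=x_k+h_k\big(BR_1(y_k)-x_k\big),\qquad y_{k+1}=y_k+h'_k\big(BR_2(x_k)-y_k\big),$$
where the steps $h_k,h'_k\in[0,1]$ may depend on the whole history. The choice $h_k=h'_k=1/(k+1)$ is fictitious play in the form discussed in [2, 14]. In the games of Theorem 2.7 best responses are unique, and each round takes two queries.

Run these dynamics for up to $\frac12\exp(d^c)$ rounds, and form any distribution from the history, such as the last iterate or a weighted empirical distribution. It is a $\frac16$-CCE with probability at most $\exp(-d^c)$. Subject to the same total number of queries, this also holds for gradient and extragradient methods, and for responding to a sample of $d^c$ past actions.

**Example 2.** Replace each payoff in (2.9) by its logarithm. The new game is strongly concave. It has the same best responses to pure strategies and the same pure Nash equilibria as $\Gamma$, and each player's gradient is bounded by $d^{O(1)}$ on $X\times Y$. Online gradient ascent [19] finds an $\varepsilon$-CCE of the new game with $\mathrm{poly}(d,1/\varepsilon)$ local queries. Thus applying one known increasing function to both payoffs can raise the complexity from polynomial to $\exp(d^c)$.

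**Example 3.** Both players must be nonconcave for the lower bound to hold. Take a game in $\mathcal G(d,L)$ in which $u_2(x,\cdot)$ is concave and differentiable. Let player 2 choose $y_k$ by online gradient ascent, and let $x_k$ be a best response to $y_k$. Player 2 has regret $O(L\sqrt T)$ by [19], and player 1 has regret at most zero. So $O(1+L^2/\varepsilon^2)$ local and response queries give an $\varepsilon$-CCE.

## 4. LEARNING WORKS NEAR CONSTANT SUM, OR WITH EXPONENTIAL EFFORT

The upper bounds need only a weak oracle. A *direction query* at $(x,y)\in X\times Y$ returns both payoffs and unit vectors $g_1,g_2$ such that
$$u_1(x',y)>u_1(x,y)\ \Longrightarrow\ g_1\cdot(x'-x)>0\qquad(x'\in\mathbb R^d),$$
and likewise for player 2. Such vectors exist because strict superlevel sets are open and convex. In the games of Theorem 2.7 one may take the normalized gradient, or a fixed unit vector where the gradient vanishes. The lower bound therefore applies to direction queries too.

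Fix $\varepsilon>0$ and put $J=\lfloor4L^2/\varepsilon^2\rfloor$. A *step from $x$ against $y$* replaces $x$ by the projection onto $X$ of $x+(\varepsilon/L)g_1$. Steps of player 2 are defined in the same way. The following is the standard estimate for the normalized gradient method [17].

**Lemma 4.1.** *Fix $x'\in X$. Suppose that, for $0\le k<N$, the point $x_{k+1}$ is obtained by a step from $x_k$ against some $y_k$ with $u_1(x',y_k)>u_1(x_k,y_k)+\varepsilon$. Then $N\le J$.*

*Proof.* Let $g$ be the direction used at $x_k$. By the Lipschitz condition, $x'-(\varepsilon/L)g$ does strictly better than $x_k$ against $y_k$. Hence $g\cdot(x'-x_k)>\varepsilon/L$. Since projection is nonexpansive,
$$|x_{k+1}-x'|^2\le|x_k-x'|^2-\varepsilon^2/L^2 .$$
The initial squared distance is at most $4$. $\square$

**Theorem 4.2.** *Let $0<\delta\le1$, and consider games with $1-\delta\le u_1+u_2\le1$ on $X\times Y$.*

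(1) *For such games in $\mathcal G(d,L)$, a deterministic algorithm finds a pure $4\delta$-Nash equilibrium with $O((1+L/\delta)^4)$ direction queries.*

(2) *For large $d$ there is a random game of this kind in $\mathcal G(d,\delta d^C)$ on which any algorithm limited as in Theorem 2.7 finds a $\frac\delta6$-CCE with probability at most $\exp(-d^c)$.*

*Proof.* For (2), replace $u_i$ in Theorem 2.7 by $\frac12(1-\delta)+\delta u_i$.

For (1), put $\varepsilon=\delta/4$, $U^-=u_1$, and $U^+=1-u_2$. Then $U^-\le U^+\le U^-+\delta$. By Lemma 4.1, the best of $J+1$ points generated by steps against a fixed strategy is an $\varepsilon$-best response to that strategy.

Start from any $x_0\in X$. For $0\le k\le J$, compute an $\varepsilon$-best response $y_k$ to $x_k$, and then step from $x_k$ against $y_k$. By Lemma 4.1, for every $x'\in X$ there is a $k\le J$ with $U^-(x',y_k)\le U^-(x_k,y_k)+\varepsilon$. Let $\bar x$ be the $x_k$ for which $U^-(x_k,y_k)$ is largest. Then
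$$\max_x\min_yU^-\le\max_kU^-(x_k,y_k)+\varepsilon\le\min_yU^+(\bar x,y)+2\varepsilon .$$
Exchanging the players gives $\bar y$ with
$$\max_xU^-(x,\bar y)\le\min_y\max_xU^++2\varepsilon .$$
The total number of queries is $O((J+1)^2)$.

A game with continuous payoffs, quasiconcave in each player's own strategy, on nonempty compact convex sets has a pure Nash equilibrium [7]. Let $(x^*,y^*)$ be one. Then
$$\min_y\max_xU^+\le U^-(x^*,y^*)+\delta\le U^+(x^*,y^*)+\delta\le\max_x\min_yU^-+2\delta .$$
Combining the three displays gives $V(\bar x,\bar y)\le2\delta+4\varepsilon=3\delta$. The two players' best gains from deviating at $(\bar x,\bar y)$ are nonnegative, and their sum is
$$V(\bar x,\bar y)+U^+(\bar x,\bar y)-U^-(\bar x,\bar y)\le4\delta .\qquad\square$$

Finally, we show that the Lipschitz constant in Theorem 2.7 has to grow like a power of $d$. The upper bound combines Lemma 4.1 with a device of Ben-David, Pál, and Shalev-Shwartz [3], in which experts guess the rounds where a mistake-bounded algorithm should update.

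We also use the standard guarantee for randomized exponential weights [6, Chapter 4]. With $E\ge2$ experts, $T$ rounds, and payoffs in $[0,1]$, its regret to the best expert is $O(\sqrt{T\log E})$ with probability at least $0.9$, even against an adaptive opponent.

**Theorem 4.3.** (1) *Let $L\ge1$ and $0<\varepsilon\le\frac12$. For every $d$, a randomized algorithm finds a $3\varepsilon$-CCE of any game in $\mathcal G(d,L)$, with probability at least $\frac45$, using*
$$\exp\big(O((L/\varepsilon)^2\log(L/\varepsilon))\big)$$
*direction queries.*

(2) *There is an absolute constant $c'>0$ such that, for all small $\varepsilon$ and a suitable $d=\varepsilon^{-O(1)}$, finding an $\varepsilon$-CCE with probability $\frac45$ in every game of $\mathcal G(d,1)$ requires at least $\exp(\varepsilon^{-c'})$ direction queries.*

*Proof.* For (2), take $d=\lfloor(6\varepsilon)^{-1/C}\rfloor$ and multiply the payoffs of Theorem 2.7 by $6\varepsilon$.

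For (1), play $T$ rounds. Player 1 keeps one expert for each set $S\subset\{1,\dots,T\}$ with $|S|\le J$, so there are $E\le(T+1)^J$ experts. All of them start at the same point of $X$. After round $k$, expert $S$ steps against the opponent's action $y_k$ if $k\in S$, and otherwise stays put. In each round player 1 plays the position of an expert drawn by exponential weights. Player 2 does the same. This takes at most $2TE$ queries.

Fix the realized sequence $(y_k)$ and a point $x'\in X$. Define $S$ recursively by including $k$ exactly when $x'$ beats the expert's current position against $y_k$ by more than $\varepsilon$. Lemma 4.1 gives $|S|\le J$. This expert earns at least
$$\sum_ku_1(x',y_k)-\varepsilon T-J .$$
The same argument applies to player 2. With probability at least $\frac45$, both regrets are therefore at most
$$\varepsilon T+J+O\Big(\sqrt{TJ\log(T+1)}\Big).$$
Take $T=\lceil C'(L/\varepsilon)^6\rceil$ with $C'$ a large absolute constant. The last expression is then at most $3\varepsilon T$, so the empirical distribution of play is a $3\varepsilon$-CCE. The number $2TE$ satisfies the stated bound. $\square$
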